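# Exactly complete refinement operators for $\mathcal{ALC}$, with tight space bounds for local refinement

Claude

*Autonomous unpublished manuscript*

**Abstract** Iannone, Palmisano and Fanizzi gave refinement operators for $\mathcal{ALC}$ that are complete up to equivalence, but not locally finite. We define a downward and an upward operator by a fixed list of rewrite rules. Over a finite signature, they produce all refinements of a concept in polynomial time, without a reasoner. They are *exactly* complete: they reach the target itself, not just an equivalent concept. For an acyclic T-box and an input of size $n$, intermediate concepts of length $O(n^2)$ suffice. This is optimal, already with two role names, among all operators whose steps are *local*, that is, depend on the T-box only through a bounded number of uses of its axioms or of its short consequences. For general T-boxes, the tight worst-case bounds in the same class are $2^{\Theta(n)}$ on the length of the concepts and $2^{2^{\Theta(n)}}$ on the number of steps.

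**Keywords** Concept learning · Refinement operators · Description logics · Ontology revision · Proof space

## 1 Introduction

### 1.1 The scenario

An ontology on the Semantic Web has to keep up with the data it describes. When new assertions show that a definition is too general or too specific, a learner can repair it by moving through the space of concepts ordered by subsumption. Refinement operators supply the moves.

Iannone, Palmisano and Fanizzi [13] defined a downward and an upward operator for $\mathcal{ALC}$, in a setting with acyclic T-boxes. Their main results (Propositions 4.5 and 4.7 there) state that these operators are complete: if $D$ is strictly subsumed by $C$, then downward steps lead from $C$ to some concept equivalent to $D$, and dually. Neither operator is locally finite.

### 1.2 Motivations

Completeness in this sense can be obtained by conjoining, since $C\sqcap D$ is equivalent to $D$. The old hypothesis then survives inside the new one, even when a short correct definition exists. We ask for operators that are:

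- *exactly complete*: they reach $D$ itself, and hence every shortest concept equivalent to it;
- *cheap*: all refinements of a concept can be listed in polynomial time;
- *bounded*: the concepts met on the way are as short as possible.

Let $n$ be the total size of $C$, $D$ and the T-box. Our main result (Proposition 4.2) gives exactly complete, cheap operators whose intermediate concepts have length $O(n^2)$ for acyclic T-boxes. The bound is linear if the role depth after unfolding is bounded, and it is $2^{O(n)}$ for general T-boxes.

We prove matching lower bounds for all operators with local steps (Propositions 6.1 and 6.2). Such operators may use any subsumption that holds without the T-box, as well as the classified hierarchy of names. The lower bounds use two role names. They hold even if any short equivalent of the target is accepted.

Section 2 discusses earlier work and Section 3 fixes the search space. Section 4 presents the operators, and Section 5 applies them to the revision of a hypothesis. Section 6 evaluates them against all local operators, and Section 7 concludes.

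## 2 Related work

Earlier work falls into two groups, according to whether it treats a sequence of concepts as a search path or as a proof.

In the first group, Badea and Nienhuys-Cheng [3] gave a complete and proper operator for $\mathcal{ALER}$. The closest results to ours are those of Lehmann and Hitzler [15, 16], who determined which combinations of the usual properties are possible for $\mathcal{ALC}$. In particular, no operator is at once locally finite, proper and complete. They give a locally finite complete operator, which pads the current concept and then selects, by subsumption tests, among all concepts up to a length fixed by the padding. It reaches a strict subsumee itself, but one step has exponentially many candidates and needs a full reasoner. Their practical operator has syntactic steps and is complete up to equivalence, but it is not locally finite. Ideal operators for $\mathcal{EL}$ are studied in [8, 14]. Bounded fitting [8, 9] finds short concepts without following refinement chains.

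In the second group, it is classical that finitely many equations axiomatize the multimodal logic K, a notational variant of $\mathcal{ALC}$ [6]. Calculi that rewrite inside modal formulas are also known [19], and so are exponential lower bounds on the number of lines in modal proofs [11]. Tableaux decide subsumption in polynomial space [18], also with acyclic T-boxes [17]. Thus a finite complete rule system, and some polynomial bound for it, are to be expected. Our contribution is the optimal bound when the whole state must be one concept lying between $C$ and $D$, with no auxiliary names, together with the proof that it is optimal.

Several ingredients are borrowed. Running through cases in order to save space, and allowing arbitrary semantic steps in lower bounds, come from propositional proof space [1]. Charging a cost to the smaller of two parts is familiar from [10]. Our quadratic lower bound combines parity constraints in the style of Tseitin [20], the counting of variables held in memory [4], and the fact that certain subsets of a binary tree have a large boundary [5]. Quadratic space bounds for resolution appear in [7]; they concern a different system.

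## 3 The search space

Fix finite sets $N_C$ of concept names and $N_R$ of role names. Concepts are built from $\top$, $\bot$ and concept names by $\neg$, binary $\sqcap$ and $\sqcup$, $\exists R$ and $\forall R$, with the usual semantics [2]. No normal form is imposed. The *length* $|C|$ is the number of nodes in the syntax tree of $C$. The *role depth* is the largest nesting of restrictions.

A T-box $\mathcal T$ is a finite set of definitions $A\equiv E$, with $A\in N_C$, and inclusions $E\sqsubseteq F$. Its size $|\mathcal T|$ is the total length of both sides of its axioms. Its *axiom concepts* are $\neg E\sqcup F$ for each inclusion, and $\neg A\sqcup E$ and $\neg E\sqcup A$ for each definition. We write $\mathsf{Ax}$ for their list. An interpretation is a model of $\mathcal T$ if all its elements satisfy $\mathsf{Ax}$.

**Definition 3.1 (subsumption).** We write $D\sqsubseteq_{\mathcal T}C$ if $D^{\mathcal I}\subseteq C^{\mathcal I}$ in every model $\mathcal I$ of $\mathcal T$. The associated equivalence is $\equiv_{\mathcal T}$ and the strict order is $\sqsubset_{\mathcal T}$. The subscript is omitted for the empty T-box.

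**Definition 3.2 (acyclicity).** A T-box is *acyclic* if it contains only definitions, no name is defined twice, and no name depends on itself. The *unfolding* of a concept results from exhaustively replacing defined names by their definitions. Its role depth is the *unfolded depth* of the concept.

A branch of the unfolding uses each definition at most once. Hence the unfolded depth of $C$ is at most $|C|+|\mathcal T|$, although the unfolding can be exponentially long.

## 4 Refinement by rewriting in $\mathcal{ALC}$

**Definition 4.1 (operators and chains).** A *downward operator* $\rho$ maps each concept $C$ to a set of concepts subsumed by $C$ with respect to $\mathcal T$. A *chain* from $C$ to $D$ is a sequence $C=E_0,\dots,E_r=D$ with $E_{t+1}\in\rho(E_t)$. It has $r$ *steps*, and its *width* is $\max_t|E_t|$.

**Definition 4.2 (refinement properties).** A downward operator $\rho$ is

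- *locally finite* if every $\rho(C)$ is finite;
- *proper* if no member of $\rho(C)$ is equivalent to $C$;
- *complete* if, whenever $D\sqsubset_{\mathcal T}C$, some chain leads from $C$ to a concept equivalent to $D$;
- *exactly complete* if, whenever $D\sqsubseteq_{\mathcal T}C$, some chain leads from $C$ to $D$.

The notions for upward operators are dual. Our two operators share the equations of Table 1 and differ in one rule.

**Table 1** The equations. Here $X,Y,Z$ are concepts, $a\in N_C\cup\{\top,\bot\}$, $R\in N_R$ and $\circ\in\{\sqcap,\sqcup\}$.

| Group | Equations |
|---|---|
| commutativity | $X\circ Y=Y\circ X$ |
| distributivity | $X\sqcap(Y\sqcup Z)=(X\sqcap Y)\sqcup(X\sqcap Z)$; $\ X\sqcup(Y\sqcap Z)=(X\sqcup Y)\sqcap(X\sqcup Z)$ |
| units | $X\sqcap\top=X$; $\ X\sqcup\bot=X$ |
| complement | $X\sqcap\neg X=\bot\sqcap X$; $\ X\sqcup\neg X=\neg(\bot\sqcap X)$; $\ \neg\bot=\top$ |
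| erasure | $\bot\sqcap a=\bot$; $\ \bot\sqcap(X\circ Y)=(\bot\sqcap X)\sqcap Y$; $\ \bot\sqcap\neg X=\bot\sqcap X$; $\ \bot\sqcap\exists R.X=\bot\sqcap X$; $\ \bot\sqcap\forall R.X=\bot\sqcap X$ |
| restrictions | $\forall R.X=\neg\exists R.\neg X$; $\ \exists R.(X\sqcup Y)=\exists R.X\sqcup\exists R.Y$; $\ \exists R.\bot=\bot$ |
| T-box | $A=E$ for $A\equiv E$ in $\mathcal T$; $\ \top=\neg E\sqcup F$ for $E\sqsubseteq F$ in $\mathcal T$ |

**Definition 4.3 (specialization and generalization).** Both $\rho(C)$ and $\delta(C)$ contain every concept obtained by applying one equation, in either direction, at one position of $C$. Their other members are obtained at one position that is not in the scope of a negation:

- $\rho$ replaces $X\sqcup Y$ by $X$ (Remove disjunct);
- $\delta$ replaces $X\sqcap Y$ by $X$ (Drop conjunct).

The two one-way rules already occur in [13]. The erasure equations, read backwards, build new material one symbol at a time. They take the place of the infinite set of atoms used there.

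**Proposition 4.1 (local finiteness).** *The operator $\rho$ is downward and $\delta$ is upward. The sets $\rho(C)$ and $\delta(C)$ have $O(|C|\,(1+|N_C|+|N_R|+|\mathcal T|))$ members and can be computed in polynomial time.*

*Proof:* see Appendix. □

**Proposition 4.2 (exact completeness).** *Let $D\sqsubseteq_{\mathcal T}C$ and $n=|C|+|D|+|\mathcal T|$. There are a $\rho$-chain from $C$ to $D$ and a $\delta$-chain from $D$ to $C$, of width at most $w$ and with at most $n^{O(w)}$ steps, where:*

1. *$w=O(n(h+1))$ if $\mathcal T$ is acyclic and $h$ is the largest unfolded depth of $C$, $D$ and the right-hand sides of $\mathcal T$. In particular, $w=O(n^2)$.*
2. *$w=2^{O(n)}$ if $\mathcal T$ is arbitrary.*

*All constants are absolute.*

*Proof:* see Appendix. □

So $\rho$ and $\delta$ have all the completeness properties stated in Propositions 4.4–4.7 of [13]. They are not proper, which cannot be avoided in general for locally finite complete operators [15, 16].

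## 5 Revising concept descriptions

### 5.1 Bounded search

Take any notion of coverage under which a concept covers every example covered by its subsumees. Instance checking is one such notion, and subsumption of lifted examples [13] is another. A *solution* covers all positive examples and no negative one.

**Corollary 5.1.** *There is a constant $c$ with the following property. Let $\mathcal T$ be acyclic, $C$ a hypothesis and $s$ a length bound. Search from $C$ with $\rho$, discarding each concept that misses a positive example or is longer than $c(|C|+s+|\mathcal T|)^2$. The search visits finitely many concepts, including every solution $D\sqsubseteq_{\mathcal T}C$ with $|D|\le s$. The dual holds for $\delta$.*

*Proof:* Every concept on the chain of Proposition 4.2 subsumes $D$, so it covers the positive examples. There are finitely many concepts of bounded length. □

### 5.2 Running an example

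The chain from $D$ to $C$ first passes to $C\sqcup U$, where $U=D\sqcap\neg C$. It then rewrites the unsatisfiable concept $U$ to $\bot$ by following a closed tableau.

*Example 5.1.* Let $\mathcal T=\emptyset$, $C=\exists R.B$ and $D=\exists R.(A\sqcup B)\sqcap\forall R.\neg A$. The main stages between $U$ and $\bot$ are:

$$
\begin{array}{ll}
U\sqcap\exists R.((A\sqcup B)\sqcap\top)&\text{select a successor}\\
U\sqcap\exists R.((A\sqcup B)\sqcap(\neg A\sqcup\top))&\text{open the case }A\\
U\sqcap\exists R.((A\sqcup B)\sqcap(\neg A\sqcup\bot))&\text{close it with }\forall R.\neg A\\
U\sqcap\exists R.((A\sqcup B)\sqcap(\neg A\sqcap\top))&\text{open the case }\neg A\\
U\sqcap\exists R.((A\sqcup B)\sqcap(\neg A\sqcap\bot))&\text{close it with }\neg\exists R.B
\end{array}
$$

Two choices keep the width small. First, both cases of a disjunction are recorded by means of its *shorter* disjunct. Second, the labels of the tableau are not stored. Each is recomputed from $U$ and the recorded choices when it is needed.

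## 6 Evaluation

We evaluate the operators by their worst-case behaviour. An operator with a full reasoner can jump from $C$ to $D$ at once, so a comparison must limit how much of the T-box one step can use.

### 6.1 Local steps and test instances

For a word $u=R_1\cdots R_i$ of role names, let $\forall u.X$ stand for $\forall R_1.\cdots\forall R_i.X$.

**Definition 6.1 (locality).** A downward step from $E$ to $E'$ is *$k$-local* if there is a set $J$ of at most $2^k$ pairs $(u,X)$ such that:

- each $X$ is an axiom concept, or satisfies $|X|\le k$ and $X\equiv_{\mathcal T}\top$;
- $E'\sqcap\bigsqcap_{(u,X)\in J}\forall u.X\sqsubseteq E$ holds with respect to the empty T-box.

An upward step is $k$-local if its reverse is. An operator, given for all signatures and T-boxes, is *local* if all its steps are $k$-local for some fixed $k$.

Any step that is sound without the T-box is $k$-local for all $k$, however hard it is to verify. This includes the syntactic steps of [13]. Our operators are $1$-local: for a T-box equation, let $u$ be the word of the roles above the rewritten position. Replacing one positive occurrence of a name by a name below it in the classified hierarchy is $4$-local.

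We use two families of instances, with role names $R$ and $S$. Let $X\oplus Y$ abbreviate $(X\sqcap\neg Y)\sqcup(\neg X\sqcap Y)$. In both families the target is $\neg L$, where $L$ is a name without a definition.

*The acyclic family.* Let $m=6k$. The T-box $\mathcal T_k$ consists of

$$
\begin{array}{lll}
A_j\equiv\exists R.A_{j+1}\oplus\exists S.A_{j+1}&(1\le j<2m),\\
B_j\equiv L\sqcap(B_{j-1}\oplus A_{m+j})&(1\le j\le m),&B_0\equiv\bot,\\
Z_i\equiv\exists R.Z_{i+1}\oplus\exists S.Z_{i+1}&(0\le i<m),&Z_m\equiv B_m,\\
F_i\equiv G\sqcap\forall R.F_{i+1}\sqcap\forall S.F_{i+1}&(0\le i<m),&F_m\equiv L,
\end{array}
$$

and a definition of $G$. That definition is the conjunction of $\exists R.\top$, $\exists S.\top$ and all concepts $\forall Q.P\sqcup\forall Q.\neg P$ with $Q\in\{R,S\}$ and $P\in\{A_1,\dots,A_{2m},Z_0,\dots,Z_m\}$. The starting concept is

$$C_k=\neg(F_0\sqcap Z_0\sqcap\neg A_1\sqcap\dots\sqcap\neg A_m).$$

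*The general family.* Let $m=2k+2$. The T-box $\mathcal T'_k$ describes a standard binary counter. It contains $H_0\equiv\top$ and $\top\sqsubseteq\exists R.\top\sqcup\exists S.\top$. For $1\le i\le m$ and $Q\in\{R,S\}$, it contains

$$
\begin{array}{ll}
H_i\equiv H_{i-1}\sqcap B_i,&P_i\sqcap\neg H_m\sqsubseteq\forall Q.P_i,\\
B_i\oplus H_{i-1}\sqsubseteq\forall Q.B_i,&\neg(B_i\oplus H_{i-1})\sqsubseteq\forall Q.\neg B_i.
\end{array}
$$

Finally, it contains the *stop axiom* $P_1\sqcap\dots\sqcap P_m\sqcap H_m\sqsubseteq\bot$. The starting concept is $C'_k=\neg(P_1\sqcap\dots\sqcap P_m)$.

The instances of both families have size $O(k)$.

### 6.2 Results and discussion

**Proposition 6.1 (acyclic T-boxes).** *Let $k\ge2$. Then $\neg L\sqsubset_{\mathcal T_k}C_k$. Every chain of $k$-local downward steps from $C_k$ to a concept of length at most $k$ that is equivalent to $\neg L$ has width at least $k^2$ and at least $2^k$ steps.*

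*Proof:* see Appendix. □

**Proposition 6.2 (general T-boxes).** *Let $k\ge2$. Then $\neg L\sqsubset_{\mathcal T'_k}C'_k$. Every chain of $k$-local downward steps from $C'_k$ to a concept of length at most $k$ that is equivalent to $\neg L$ has width at least $2^k$ and at least $2^{2^k}$ steps.*

*Proof:* see Appendix. □

**Corollary 6.1.** *Among exactly complete local operators, downward or upward, the least worst-case width is $\Theta(n^2)$ for acyclic T-boxes. For general T-boxes it is $2^{\Theta(n)}$, and the least worst-case number of steps is $2^{2^{\Theta(n)}}$. The operators $\rho$ and $\delta$ attain all three bounds.*

*Proof:* A $k_0$-local step is $k$-local for all $k\ge k_0$, and an upward chain read backwards is a downward chain. Apply Propositions 4.2, 6.1 and 6.2. □

In Proposition 6.1, one step reaches $C_k\sqcap\neg L$, which has length $O(k)$ and is equivalent to the target. The quadratic cost is therefore the price of obtaining a short definition. Completeness up to equivalence does not reveal it.

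## 7 Conclusion

A fixed list of rewrite rules gives locally finite, exactly complete operators for $\mathcal{ALC}$. With acyclic T-boxes they work within quadratic width, and no exactly complete local operator improves on this by more than a constant factor in the worst case.

Two gaps remain. For the empty T-box and unbounded role depth, we do not know whether width $o(n^2)$ is possible with a finite list of rules. For acyclic T-boxes, our bounds on the number of steps are $2^{\Omega(n)}$ and $2^{O(n^2\log n)}$. All our results concern the existence of chains, and we make no claim about the speed of a heuristic search for them.

## Appendix: Proofs

**Proposition 4.1.** *The operators $\rho$ and $\delta$ are sound, have the stated number of refinements, and are computable in polynomial time.*

*Proof:* Every equation holds in the models of $\mathcal T$, and $\sqcap$, $\sqcup$, $\exists R$ and $\forall R$ are monotone. This gives soundness.

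In each equation, the same variables among $X,Y,Z$ occur on both sides. A step is therefore determined by its position, its rule, its direction, and at most one choice of a name, constant, connective or axiom. Matching and replacement take polynomial time. □

For the next proof, write $X\Rightarrow Y$ for a $\delta$-chain, and $X\Leftrightarrow Y$ for a chain that uses only equations. The latter can be reversed. A context $K[\cdot]$ is *positive* if its hole is not under a negation. Any $\delta$-chain can be carried out in a positive context, which adds at most the length of the context to its width. A *scheme* is a concept with variables in place of names.

**Lemma A.1.** *Fix schemes $s$ and $t$, and let $s',t'$ be their instances under one substitution. If $s\equiv t$, then $s'\Leftrightarrow t'$. If $s\sqsubseteq t$, then $s'\Rightarrow t'$. In both cases the width is $O(|s'|+|t'|)$, with a constant depending only on the schemes.*

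*Proof:* By induction on $X$, the erasure equations give $\bot\sqcap X\Leftrightarrow\bot$ with width $|X|+2$. Hence $X\sqcap\neg X\Leftrightarrow\bot$ and $X\sqcup\neg X\Leftrightarrow\top$ with width $O(|X|)$.

These two laws, with commutativity, distributivity and the unit laws, axiomatize Boolean algebras [12]. An identity between schemes holds in all interpretations exactly when it follows equationally from the Boolean axioms and the three equations for restrictions. This is the algebraic completeness theorem for multimodal K [6, Chapter 5].

So, if $s\equiv t$, fix a finite sequence of replacements by these axioms that leads from $s$ to $t$ and uses only their roles. Replace by $\top$ any variable that occurs in neither scheme. After the substitution, every term of the sequence has length $O(|s'|+|t'|)$. Each replacement is one step or one of the two chains above, performed in a context.

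If $s\sqsubseteq t$, apply this to $s\equiv t\sqcap s$ and drop the second conjunct. □

We use Lemma A.1 for finitely many schemes only, so its constants are absolute.

**Lemma A.2.** *Let $|U|+|\mathcal T|\le n$, and let $U$ and all axiom concepts have role depth at most $d$. Suppose that no element of any interpretation satisfies $U$ while every element reachable from it in at most $j$ steps satisfies $\mathsf{Ax}$. Then $U\Rightarrow\bot$ with width $O(n(j+d+1))$.*

*Proof:* Put $w=n(j+d+1)$. Apart from names, constants and their negations, every concept has one of the following forms.

| Kind | Concept | Parts |
|---|---|---|
| conjunctive | $X\sqcap Y$; $\ \neg(X\sqcup Y)$; $\ \neg\neg X$ | $X,Y$; $\ \neg X,\neg Y$; $\ X$ |
| disjunctive | $X\sqcup Y$; $\ \neg(X\sqcap Y)$ | $X,Y$; $\ \neg X,\neg Y$ |
| $R$-existential | $\exists R.X$; $\ \neg\forall R.X$ | $X$; $\ \neg X$ |
| $R$-universal | $\forall R.X$; $\ \neg\exists R.X$ | $X$; $\ \neg X$ |

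We identify a list $X_1,\dots,X_p$ with the concept $X_1\sqcap(\cdots\sqcap(X_p\sqcap\top))$. Its *weight* is $\sum_i|X_i|$. A list can be permuted within linear width, by repeated use of $X\sqcap(Y\sqcap Z)\equiv Y\sqcap(X\sqcap Z)$.

Also, $\top\Leftrightarrow\mathsf{Ax}$ with width $O(n)$. Indeed, the axiom concept of an inclusion is obtained from $\top$ in one step. Those of a definition are obtained from $\top\Leftrightarrow\neg A\sqcup A$ by unfolding one occurrence of $A$.

*Step 1: a closed tableau.* We build a tree whose nodes carry a list and a level. A list is *dead at level $i$* if no element of any interpretation satisfies it while all elements reachable in $1,\dots,j-i$ steps satisfy $\mathsf{Ax}$. For $i\ge j$, this just means that the list is unsatisfiable.

The root has level $0$ and the list $U,\mathsf{Ax}$, which is dead by hypothesis. To a node with a dead list $\Delta$ at level $i$, apply the first case that fits.

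1. If $\Delta$ contains $\bot$, or $\neg\top$, or a name and its negation, then the node is a leaf.
2. If $\Delta$ has a conjunctive member, create one child at level $i$, replacing that member by its parts.
3. If $\Delta$ has a disjunctive member, call its parts $X_1,X_2$, with $|X_1|\le|X_2|$. Create two children at level $i$, replacing that member by $X_1$ in the first and by $X_2$ in the second.
4. Otherwise, associate a list with each $R$-existential member, for each role $R$. It consists of the part $X$ of that member, the parts of all $R$-universal members, and, if $i<j$, the list $\mathsf{Ax}$. Choose one such list that is dead at level $i+1$, and make it the only child, at that level.

The children in cases 2 and 3 are dead. To see that the choice in case 4 is possible, suppose that none of the associated lists is dead. Take disjoint interpretations with elements witnessing this. Add a new element that satisfies exactly the names that are members of $\Delta$, and link it to each witness by the corresponding role. The new element shows that $\Delta$ is not dead at level $i$, a contradiction.

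Cases 2 and 3 decrease the sum of the weight and the number of binary connectives in the members. From level $j$ on, case 4 decreases the role depth, which is at most $d$. So the tree is finite, and case 4 occurs at most $j+d$ times on a branch.

*Step 2: frames and their size.* Give each edge a positive context, its *frame*:

$$
\varphi[V]=
\begin{cases}
V&\text{in case 2},\\
\neg X_1\sqcup V&\text{for the first child in case 3},\\
\neg X_1\sqcap V&\text{for the second child in case 3},\\
\exists R.(X\sqcap V)&\text{in case 4}.
\end{cases}
$$

For a node $v$, let $\Delta_v$ be its list. Let $K_v$ be the composition of the frames from the root to $v$, with the first frame outermost.

Along a branch, weight is added only by appending $\mathsf{Ax}$. Thus the initial weight and all additions together are $O(n(j+1))$, and every list has length $O(w)$.

In case 3, the weight drops by at least the length of the part that was *not* chosen. For either child this is at least $|X_1|$. So the lengths $|X_1|$ along a branch sum to $O(n(j+1))$.

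Every member of a list has length $O(n)$, so the frames of case 4 contribute $O(n(j+d))$. Hence $|K_v[\top]|=O(w)$.

*Step 3: moving a list through a frame.* Consider an edge from $\Delta$ to $\Delta'$ with frame $\varphi$. We claim that, for every $V$,

$$\Delta\sqcap\varphi[V]\Rightarrow\varphi[\Delta'\sqcap V]\tag{1}$$

with width $O(w+|V|)$.

In cases 2 and 3, first permute $\Delta$ into $M\sqcap\Gamma$, where $M$ is the selected member. Case 2 is then an instance of Lemma A.1. In case 3, $M$ is equivalent to $X_1\sqcup X_2$ by a fixed scheme, and we use

$$(M\sqcap\Gamma)\sqcap(\neg X_1\sqcup V)\sqsubseteq\neg X_1\sqcup((X_1\sqcap\Gamma)\sqcap V),$$

$$(M\sqcap\Gamma)\sqcap(\neg X_1\sqcap V)\sqsubseteq\neg X_1\sqcap((X_2\sqcap\Gamma)\sqcap V).$$

In case 4, rewrite the final $\top$ of $\Delta$ to $\forall R.\top$, and process the members from last to first. For an $R$-universal member $M$ with part $Y$, use $M\sqcap\forall R.Z\sqsubseteq\forall R.(Y\sqcap Z)$. Drop every other member. This gives $\Delta\Rightarrow\forall R.\Gamma$, where $\Gamma$ lists the $R$-universal parts. Now use

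$$\forall R.\Gamma\sqcap\exists R.(X\sqcap V)\sqsubseteq\exists R.(X\sqcap((X\sqcap\Gamma)\sqcap V)),$$

and append $\mathsf{Ax}$ to $\Gamma$ if required. This proves (1).

Starting from $U\sqcap K_v[\top]$, we can copy $U$ and introduce $\mathsf{Ax}$, which gives $U\sqcap(\Delta_{\mathrm{root}}\sqcap K_v[\top])$. Applying (1) to the frames in turn, from the outside in, yields

$$U\sqcap K_v[\top]\Rightarrow U\sqcap K_v[\Delta_v\sqcap\top].\tag{2}$$

Between two applications, the concept consists of $U$, one copy of each frame, and a single list. So (2) has width $O(w)$.

*Step 4: traversing the tableau.* We show by induction from the leaves that

$$U\sqcap K_v[\top]\Rightarrow U\sqcap K_v[\bot].\tag{3}$$

In case 1, use (2) and then $\Delta_v\sqcap\top\Rightarrow\bot$. In case 2, the statements for $v$ and its child coincide. In case 3, the content of the hole of $K_v$ passes through

$$\top,\quad\neg X_1\sqcup\top,\quad\neg X_1\sqcup\bot,\quad\neg X_1\sqcap\top,\quad\neg X_1\sqcap\bot,\quad\bot.$$

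The second and fourth transitions are (3) for the two children, and the others follow from Lemma A.1. In case 4, use (2) and $\Delta_v\sqcap\top\Rightarrow\exists R.(X\sqcap\top)$. Then use (3) for the child, and finally $\exists R.(X\sqcap\bot)\Rightarrow\bot$.

This induction only concatenates chains, without placing them in further contexts. All pieces have width $O(w)$ with the same constant, and so does the whole chain. At the root we obtain $U\Rightarrow U\sqcap\top\Rightarrow U\sqcap\bot\Rightarrow\bot$. □

**Proposition 4.2.** *If $D\sqsubseteq_{\mathcal T}C$, then $\rho$ leads from $C$ to $D$ and $\delta$ leads from $D$ to $C$, within the stated bounds.*

*Proof:* The concept $U=D\sqcap\neg C$ is empty in all models of $\mathcal T$. We find parameters for Lemma A.2.

Suppose that $\mathcal T$ is acyclic, and take $j=d=h\le n$. Let $e$ be an element such that $\mathsf{Ax}$ holds at all elements within $h$ steps of $e$. A concept of unfolded depth at most $h-i$ agrees with its unfolding at every element within $i$ steps of $e$. This follows by induction on the order of the definitions and the structure of the concept. If $e$ satisfied $U$, it would therefore satisfy the unfolding of $U$. Reinterpreting each defined name by its unfolding would give a model of $\mathcal T$ in which $e$ satisfies $U$, which is impossible.

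For arbitrary $\mathcal T$, take $d=n$ and argue as in type elimination [2]. The *type* of an element is the set of subconcepts of $U$ and $\mathsf{Ax}$ that it satisfies. Call an element *$i$-good* if $\mathsf{Ax}$ holds everywhere within $i$ steps of it. Let $\mathcal S_i$ be the set of types of $i$-good elements, over all interpretations. These sets decrease, so $\mathcal S_j=\mathcal S_{j+1}$ for some $j\le2^{O(n)}$.

Suppose that a type in $\mathcal S_j$ contains $U$. Interpret names on $\mathcal S_j$ by membership. Put an $R$-edge from $t$ to $t'$ if some $(j+1)$-good element of type $t$ has an $R$-successor of type $t'$. Every type in $\mathcal S_j$ has a $(j+1)$-good representative, whose successors are $j$-good. By structural induction, each type therefore satisfies exactly those subconcepts that it contains. This is a model of $\mathcal T$ in which $U$ is nonempty, a contradiction.

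In both cases, Lemmas A.1 and A.2 give

$$D\Rightarrow C\sqcup U\Rightarrow C\sqcup\bot\Rightarrow C$$

within the required width.

To obtain the $\rho$-chain, read this chain backwards. Equational steps remain legal. The reverse of a step from $X\sqcap Y$ to $X$ is simulated by $X\Leftrightarrow(X\sqcap Y)\sqcup(X\sqcap\neg Y)$, followed by Remove disjunct. The width grows by a constant factor.

Both chains use only names from $C$, $D$ and $\mathcal T$. There are $n^{O(w)}$ concepts of length at most $w$ over these names. Deleting loops gives the bound on the number of steps. □

In the last two proofs, names outside the instance are interpreted as empty.

**Proposition 6.1.** *The concept $\neg L$ is strictly subsumed by $C_k$. A $k$-local chain from $C_k$ to an equivalent of $\neg L$ of length at most $k$ has width at least $k^2$ and at least $2^k$ steps.*

*Proof:* Truth values are added modulo 2. Recall that $m=6k$.

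*Step 1: subsumption.* In a model of $\mathcal T_k$, every element of $F_i$ satisfies

$$Z_i=A_{i+1}+\dots+A_{i+m}.$$

For $i=m$, this follows from the definitions of the $B_j$, since $L$ holds. For $i<m$, the concept $G$ provides an $R$-successor and an $S$-successor. Both lie in $F_{i+1}$, and they determine the existential restrictions in the definitions of $Z_i$ and the $A_j$. Adding the equations at these two successors gives the equation for $i$.

The case $i=0$ shows that $C_k\equiv_{\mathcal T_k}\top$. Since $L$ is satisfiable, $\neg L$ is strictly subsumed by $C_k$.

*Step 2: faulty trees.* Consider interpretations with domain $\{R,S\}^*$, in which $uR$ is the only $R$-successor of $u$ and $uS$ is its only $S$-successor. Let $\varepsilon$ be the empty word. Call the words of length $m$ *leaves*, and let $L$ hold exactly at the leaves.

A *variable* $P@u$ is the truth value of the name $P$ at $u$. A concept evaluated at $v$ *reads* $P@vu$ if it has an occurrence of $P$ under restrictions whose roles spell $u$. Its value depends only on the variables it reads, and their number is at most its length.

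For a leaf $\ell$, call such an interpretation *$\ell$-faulty* if:

- $A_1,\dots,A_m$ are false at $\varepsilon$;
- all definitions hold at all words, except that $Z_m\equiv B_m$ fails at $\ell$.

One exists for each $\ell$. Make all $A_j$ and $B_j$ false everywhere, and $G$ true everywhere. Make $F_i$ true exactly at the words of length $i$, and $Z_i$ true exactly at the prefix of $\ell$ of length $i$.

In every $\ell$-faulty interpretation, $F_0$ holds at $\varepsilon$, and

$$Z_0@\varepsilon=\sum_{|u|=m}Z_m@u=1+\sum_{j=1}^m\sum_{|u|=m}A_{m+j}@u=1+\sum_{j=1}^mA_j@\varepsilon=1.$$

Hence $C_k$ is false at $\varepsilon$.

*Step 3: moving a fault.* Let $u_i$ be the prefix of length $i$ of the infinite word $\ell RRR\cdots$. For $1\le j\le m$, define the *track*

$$\tau(\ell,j)=\{A_{j+i}@u_i:0\le i\le2m-j\}.$$

For fixed $\ell$, these $m$ tracks are pairwise disjoint. The operation $\mathrm{flip}(\ell,j)$ negates the variables of $\tau(\ell,j)$ and the variables $B_j@\ell,\dots,B_m@\ell$.

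This operation preserves the definitions of the $A_p$. Indeed, if $p<2m$ and $A_p@u$ is on the track, then exactly one of $A_{p+1}@uR$ and $A_{p+1}@uS$ is on it. Otherwise neither is.

It also preserves the definitions of the $B_p$. Away from the leaves, $L$ is false. The only variable of the track that lies at a leaf is $A_{m+j}@\ell$, and the changes to the $B_p@\ell$ compensate for it.

The right-hand side of the definition of $G$ holds everywhere in these trees. So the only effect on the definitions is to switch the truth of $Z_m\equiv B_m$ at $\ell$. We obtain two facts about any $\ell$-faulty interpretation.

- (a) Applying $\mathrm{flip}(\ell,j)$ gives a model of $\mathcal T_k$.
- (b) Applying $\mathrm{flip}(\ell,j)$ and then $\mathrm{flip}(\ell',j)$ gives an $\ell'$-faulty interpretation, since $A_j@\varepsilon$ is negated twice.

*Step 4: a step excludes few faults.* Let $|X|\le k$, and suppose that $X$, evaluated at $v$, reads no variable at $\ell$. Since $k<m$, it avoids some track $\tau(\ell,j)$. By (a), its value at $v$ in any $\ell$-faulty interpretation equals its value at $v$ in a model of $\mathcal T_k$.

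It follows that, for each pair $(u,X)$ allowed by Definition 6.1, there are at most $k$ leaves $\ell$ such that $\forall u.X$ fails at $\varepsilon$ in some $\ell$-faulty interpretation. For an axiom concept, the only possible such leaf is $u$.

Let $E_0,\dots,E_r$ be the chain. From now on, its concepts are evaluated at $\varepsilon$. Put

$$\mathcal L_t=\{\ell:\ E_t\text{ is false in some }\ell\text{-faulty interpretation}\}.$$

By Step 2, $|\mathcal L_0|=2^m$. The concept $E_r$ has length at most $k$ and is equivalent to $\neg L$, which holds at $\varepsilon$. So the first paragraph of this step gives $|\mathcal L_r|\le k$.

An interpretation that falsifies $E_t$ and satisfies all the concepts $\forall u.X$ used in the next step also falsifies $E_{t+1}$. Therefore

$$|\mathcal L_{t+1}|\ge|\mathcal L_t|-k2^k.$$

Thus $r\ge(2^{6k}-k)/(k2^k)\ge2^k$. Moreover, the first $t$ with $|\mathcal L_t|\le2^m/3$ satisfies

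$$\bigl||\mathcal L_t|-2^m/3\bigr|\le k2^k.\tag{4}$$

Fix this $t$, and suppose for a contradiction that $|E_t|<k^2$.

*Step 5: each path costs $m$ variables.* Mark a leaf if $E_t$ reads a variable at or below it. Fewer than $k^2$ leaves are marked. Let $\mathcal L'$ be the set of unmarked leaves in $\mathcal L_t$, and $\mathcal L''$ the set of unmarked leaves outside it. Take a largest family of edge-disjoint paths between $\mathcal L'$ and $\mathcal L''$ in the undirected binary tree of depth $m$. Let $p$ be its size.

Consider a path of the family, from $\ell\in\mathcal L'$ to $\ell'\in\mathcal L''$, and an index $1\le j\le m$. Take an $\ell$-faulty interpretation that falsifies $E_t$, and apply (b). The result satisfies $E_t$, because $\ell'\notin\mathcal L_t$. So $E_t$ reads a variable that has changed.

The changes at common prefixes of $\ell$ and $\ell'$ cancel, and both leaves are unmarked. The variable is therefore $A_{j+|u|}@u$, where $u$ is the lower end of an edge of the path. This variable determines both the path and $j$. Hence

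$$|E_t|\ge pm.\tag{5}$$

*Step 6: there are many paths.* By Menger's theorem, deleting some $p$ edges separates $\mathcal L'$ from $\mathcal L''$. Colour the components that meet $\mathcal L'$, and let $x$ be the number of coloured leaves. An unmarked leaf is coloured exactly when it belongs to $\mathcal L_t$. By (4),

$$|x-2^m/3|\le k2^k+k^2\le2^{2k}.$$

On the way from the root to a leaf, the colour changes only at deleted edges. If $2^{h_e}$ leaves lie below the deleted edge $e$, we therefore have

$$x=\eta\,2^m+\sum_e\eta_e2^{h_e},\qquad\eta\in\{0,1\},\quad\eta_e\in\{-1,0,1\}.$$

Let $\|y\|$ be the distance from $y$ to the nearest integer. For $2k+4\le i\le m$ we have $\|2^{m-i}/3\|=1/3$, and so

$$\frac14<\frac13-\frac1{16}\le\left\|\frac{x}{2^i}\right\|\le\sum_{e:\ h_e<i}2^{h_e-i}.$$

Sum over these $4k-3$ values of $i$. Each deleted edge contributes at most $1$ in total, so $p>(4k-3)/4$, that is, $p\ge k$. Now (5) gives $|E_t|\ge6k^2$, a contradiction. □

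**Proposition 6.2.** *The concept $\neg L$ is strictly subsumed by $C'_k$. A $k$-local chain from $C'_k$ to an equivalent of $\neg L$ of length at most $k$ has width at least $2^k$ and at least $2^{2^k}$ steps.*

*Proof:* Put $e=2^m-1$, where $m=2k+2$. In a model of $\mathcal T'_k$, every element has a successor. The number with bits $B_1,\dots,B_m$ increases by one modulo $2^m$ along each edge, and $H_m$ holds exactly when this number is $e$. Each $P_i$ persists until $H_m$ holds. So an element satisfying all the $P_i$ would lead to a violation of the stop axiom. Hence $C'_k\equiv_{\mathcal T'_k}\top$. The T-box has models and does not mention $L$, so the subsumption is strict.

For $z\in\{R,S\}^e$, let $\mathcal I_z$ be the infinite path with positions $0,1,2,\dots$ whose edges spell $zRRR\cdots$. Position $i$ carries the number $i\bmod2^m$, and the $H_j$ follow their definitions. Each $P_j$ holds exactly at positions $0,\dots,e$, and $L$ is empty. The only failure of an axiom is that of the stop axiom at position $e$.

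Making any one $P_j$ empty turns $\mathcal I_z$ into a model of $\mathcal T'_k$. A concept of length at most $k$ omits some $P_j$, so it has the same values in $\mathcal I_z$ as in such a model. Consequently, all concepts of length at most $k$ that are equivalent to $\top$ hold throughout $\mathcal I_z$, and so does the last concept of the chain.

The first concept of the chain is false at position $0$. So some step leads from a concept $E$ that is false there to a concept $E'$ that is true there. Its set $J$ must contain the pair formed by $z$ and the stop axiom, because $\forall u.X$ holds at position $0$ for every other allowed pair. One step can serve at most $2^k$ words $z$ in this way. The chain therefore has at least $2^{e-k}\ge2^{2^k}$ steps.

Fix $z$ and such a step, and suppose that $E$ and $E'$ both have role depth less than $2^k$. Since $e-2^k>k2^k$, there is a position $p$ with $2^k\le p<e$ such that no $(u,X)\in J$ satisfies $|u|\le p<|u|+k$. Make all the $P_j$ false after position $p$. The values of $E$ and $E'$ at position $0$ do not change.

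Let $(u,X)\in J$, where $u$ is a prefix of the path; other pairs hold vacuously. The role depth of $X$ is at most $k$. If $|u|+k\le p$, then $X$ keeps its value at position $|u|$, and that value is true because $|u|\ne e$. If $|u|>p$, then $X$ holds there because the part of the path after $p$ is now a model of $\mathcal T'_k$.

Thus $E'$ and all the concepts $\forall u.X$ hold at position $0$, while $E$ does not. This contradicts Definition 6.1. So $E$ or $E'$ has role depth, and hence length, at least $2^k$. □
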